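# Which Interventions Identify Causal Components?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal Component Analysis (CauCA) seeks to recover latent causal variables from nonlinear mixtures, given their graph and several interventional datasets. The standard guarantee asks for a perfect intervention on every variable. We replace it by a necessary and sufficient condition on the graph and the targets, checkable in polynomial time. It covers every collection of single-node interventions, perfect or imperfect, including collections that miss most variables. It also covers every fat-hand collection in which each variable is perfectly intervened on at least once. There are exactly three obstructions. In their absence, a generic condition on the mechanisms makes every correctly labelled representation equal to the true one up to elementwise scaling. In their presence, no almost-everywhere discrepancy assumption, of any order, can do so. As a consequence, arbitrarily many latent variables can be identified by intervening on only two of them.

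## 1 Introduction

Nonlinear Independent Component Analysis (ICA) is not identifiable from a single distribution [7], but it can be from several [8]. Causal Representation Learning (CRL) [15] poses the same problem for causally related latent variables. Wendong et al. [19] introduced CauCA as the intermediate case in which the graph is known, in order to find the minimal assumptions that CRL requires.

They proved that one perfect intervention per node identifies the latent variables under an *interventional discrepancy* assumption. For imperfect and fat-hand interventions they obtained weaker guarantees. They also gave a Gaussian counterexample for $d-1$ interventions, and suggested that every variable must be intervened on. An experimenter, however, can usually reach only some variables, can sever only some of those from their parents, and often hits several at once. *Given a graph and a list of experiments, is there any discrepancy assumption under which they identify the latent variables?*

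For causal effects, the analogous question has a complete graphical answer [16]. We give one for CauCA.

**Structure and Contributions.** After preliminaries (§2) and the problem setting (§3), we state the results in §4. Related work (§5) and limitations (§6) follow, and proofs are in the appendix. Mixing functions and mechanisms are nonparametric throughout.

- We characterize the identifying designs by three obstructions, in a class that contains all single-node designs and all fat-hand designs whose perfect interventions cover the graph (Thm. 4.3).
- We show that perfect interventions are needed at few nodes (Cor. 4.5), and that most nodes may need no intervention at all (Cor. 4.6).
- We obtain elementwise identifiability from block interventions (Cor. 4.7), and a criterion for arbitrary designs in ICA (Cor. 4.8).

## 2 Preliminaries

**Notation.** $G$ is a DAG on $[d]$, numbered so that parents precede children. The *family* of $j$ is $F(j)=\mathrm{pa}(j)\cup\{j\}$. A *root* is a node without parents. Two sets *meet* if they intersect. Smooth means $C^\infty$.

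**Designs and models.** A *design* consists of $G$, an observational regime $0$, and regimes $k\in[K]$ with targets $\tau_k\subseteq[d]$. Each regime $k\geq1$ is either *perfect* (its targets lose their parents) or *imperfect* (they keep them).

Node $j$ has an observational mechanism $(j,0)$, and a new mechanism $(j,k)$ for every regime $k$ that targets it. The mechanism $m=(j,k)$ is perfect if $k$ is. Its *scope* $F_m$ is $\{j\}$ if it is perfect, and $F(j)$ otherwise. The vector $\chi_m\in\{0,1\}^{K+1}$ indicates the regimes that use $m$. The vectors belonging to one node sum to the all-ones vector $\mathbf 1$.

A *model* assigns to each $m$ a smooth positive conditional density $p_m=e^{\ell_m}$ of its node, given the rest of its scope. The log-densities of the latent distributions $\mathbb P^0,\dots,\mathbb P^K$ form the vector
$$L(z)=\sum_m\chi_m\,\ell_m(z_{F_m}).$$

## 3 Problem Setting

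We observe the distributions $f_*\mathbb P^k$, where $f$ is an unknown smooth diffeomorphism of $\mathbb R^d$. The design is known. If a second model with mixing $f'$ fits the data, its latent variables are $y=\varphi(z)$, where $\varphi=f'^{-1}\circ f$.

**Definition 3.1 (Solution).** A *solution* for a model is a smooth diffeomorphism $\varphi$ such that some model $(\ell'_m)$ of the same design satisfies
$$L=L'\circ\varphi+\mathbf 1\log|\det D\varphi|.\tag{1}$$
It is *labelled* if none of the functions $\partial z_j/\partial y_j$ vanishes identically.

Labelling asks only that each true variable depend, somewhere, on the learned variable with the same name. Some convention of this kind is needed, since a design may have symmetries. As in [19], $\mathcal S_{\rm scaling}$ denotes the elementwise diffeomorphisms, which are always solutions. The set $\mathcal S_{\rm reparam}$ also allows permutations, and its labelled members are exactly the scalings.

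**Definition 3.2 (Discrepancy assumption).** A *discrepancy assumption* consists of an order $N$ and a Borel null set $\mathcal N$ in the finite-dimensional space of tuples $\big(z,(\partial^\alpha\ell_m(z))_{m,|\alpha|\le N}\big)$, where $\alpha$ is supported in $F_m$. A model satisfies it if its tuple avoids $\mathcal N$ for almost every $z$.

Interventional discrepancy [19, Asm. 4.1] has this form. So does any requirement that a nontrivial determinant of derivatives be nonzero almost everywhere. Every such assumption is satisfied by some models (App. A.3).

**Definition 3.3.** A design is *identifying* if there is a discrepancy assumption under which every labelled solution lies in $\mathcal S_{\rm scaling}$.

The assumption concerns the true model only. The fitted model is unrestricted.

## 4 Theory

### 4.1 Identifiability of CauCA

The criterion inspects the subgraphs on $[c]$, for $c=1,\dots,d$.

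**Stages.** At *stage $c$*, put $V=\{0\}$. If $c$ is a non-root with a perfect mechanism, there is also a *cut stage $c$*. There, $V$ is spanned by the vectors $\chi_m$ of the non-perfect mechanisms of $c$. At either kind of stage:

- A mechanism is *active* if its node is in $[c]$ and $\chi_m\notin V$.
- For $B\subseteq[c]$, let $n(B)$ be the dimension of $\operatorname{span}\{\chi_m: m\text{ active},\ F_m\text{ meets }B\}$ modulo $V+\mathbb R\mathbf 1$. It counts the independent likelihood ratios that involve $B$.
- A node $i$ is *idle* if $n(\{i\})=0$ and every active scope containing $i$ equals $\{i\}$. Put $\iota(B)=1$ if $B$ contains an idle node, and $\iota(B)=0$ otherwise.

**Private nodes and free sets.** A node $i\in F(c)$ is *private* to $c$ if every family containing $i$ either lies in $F(c)$ or contains $c$. A nonempty $B\subseteq[c]$ is *free* if every family $F(j)$ with $j>c$ that meets $B$ contains all active scopes that meet $B$. At a cut stage we also require the nodes of $B$ to be private to $c$. Nonempty subsets of free sets are free.

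**Probes.** For each node, fix a *reference* mechanism: a perfect one if there is one, and the observational one otherwise. Every other mechanism $m$ of the node gives a *probe* $r_m=\ell_m-\ell_{\rm ref}$, with scope $F_m$.

**Definition 4.1 (Obstructions).**

1. A *surrounded node* is a node $c$ with a parent that is also a parent of every child of $c$. It is an obstruction if $c$ has no perfect mechanism.
2. A *starved set* is a free set $B$, at some stage or cut stage, with $n(B)+\iota(B)<|B|$.
3. A *leak* consists of a node $c$ without perfect mechanisms and a nonempty set $B$ of its private parents, with the following property. The probes $r_m$ of nodes in $[c-1]$ whose scopes meet $B$ can be assigned distinct nodes $i(m)\in B\cap F_m$ such that
   - some node of $B$ is unassigned, and
   - $F_m\subseteq F(j)$ whenever $j>c$ and $i(m)\in F(j)$.

A surrounded node can be mixed with a parent, as is known from [17, 9]. A starved set is seen by too few likelihood ratios, and later nodes cannot detect mixing inside it. A leak lets parents be mixed with their child, whose mechanisms absorb the change.

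**Definition 4.2.** A design is *regular* if each node $c$ satisfies at least one of the following.

- (R1) No regime targets two nodes of $F(c)$.
- (R2) Every non-root node of $F(c)$ is the target of a perfect regime.

All single-node designs are regular. So are all fat-hand designs whose perfect regimes cover the non-roots, and all designs on the empty graph.

**Theorem 4.3.** *A regular design is identifying if and only if it has no obstruction. More precisely:*

*(i) If there is no obstruction, there is a nonzero polynomial $\Delta$ in finitely many derivatives of the $\ell_m$, depending only on the design, such that $\Delta\neq0$ almost everywhere forces every labelled solution into $\mathcal S_{\rm scaling}$.*

*(ii) If there is an obstruction, every discrepancy assumption is satisfied by a model that has a labelled solution outside $\mathcal S_{\rm reparam}$.*

*(iii) Whether there is an obstruction can be decided in time polynomial in $d$ and $K$.*

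In particular, the criterion does not depend on the numbering of the nodes. For real-analytic mechanisms, it suffices in (i) that $\Delta\ne0$ at one point. Part (ii) carries over to CRL, where the learner knows less.

**Single-node interventions.** Here $n(B)$, at stage $c$, is the number of probes of nodes in $[c]$ whose scopes meet $B$. Starvation at these stages is thus a failure of Hall's matching condition.

**Remark 4.4.** For single-node designs, part (i) needs labelling only at non-roots that are never targeted.

**Corollary 4.5.** *A single-node design that targets every node is identifying if and only if every surrounded node receives a perfect intervention. No labelling is needed.*

On a chain, one perfect intervention, at the last node, therefore suffices if the other nodes receive imperfect ones. The guarantee of [19, Thm. 4.2(ii)] uses $d$ perfect interventions. Nodes can also be left alone altogether.

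**Corollary 4.6.** *If $G$ has no isolated node, every identifying design has $K\geq d$. Nevertheless, for every $d\ge4$ there is a connected DAG with an identifying single-node design that has $K=d$ and only two distinct targets.*

*Table 1. The criterion for the chain $Z_1\to Z_2\to Z_3$. Each P is one perfect intervention and each I is one imperfect intervention.*

| On $Z_1$ | On $Z_2$ | On $Z_3$ | Verdict |
|---|---|---|---|
| I | I | I | node 3 is surrounded |
| I | I | P | identifying |
| none | P | P | $\{1,2,3\}$ is starved |
| none | I, I | P | leak at node 2 |
| none | P, I | P | identifying |
| I | none | P, I | identifying |

**Fat-hand interventions.** Theorem 4.5 of [19] identifies only the block hit by repeated interventions. When the targets are set independently, as in §2, the variables inside the block are identified too.

**Corollary 4.7.** *Partition the nodes of any DAG into blocks, and give each block $\tau$ exactly $|\tau|+1$ perfect regimes with target $\tau$. This design is identifying.*

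The extra regime cannot be dropped in general. For $1\to2$ with two perfect regimes on $\{1,2\}$, the set $\{1,2\}$ is starved at cut stage $2$.

### 4.2 Special Case: ICA

**Corollary 4.8.** *A design on the empty graph is identifying if and only if at most one node is never targeted and the targeted nodes can be matched to distinct regimes that target them.*

For single-node designs, this is the threshold $d-1$ of [19, Props. 4.6 and 4.7].

## 5 Related Work

**Known latent graphs.** The closest works are [19] and Li, Pan and Bareinboim [11]. The latter give sufficient graphical criteria for disentanglement, and allow hidden confounding, which we do not. Theorem 4.3 provides a converse, and its positive half also exploits mechanisms that are never intervened on. For linear cyclic models, Dadgostari and Nazemi [5] find that at most one node can be left untargeted. Corollary 4.6 shows that generic nonparametric mechanisms behave differently.

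**Causal representation learning.** With an unknown graph and general mixing, identifiability is known from two perfect interventions per node [18, 17] and for linear Gaussian latents [3]. Sufficiently varied environments give identification up to mixing with certain neighbours [9, 13, 20], and weaker assumptions give block identification [1]. Logarithmically many environments suffice in linear models [10] or with counterfactual pairs [4]. These works give sufficient designs or worst-case counts, whereas we decide each regular design.

**Techniques.** Removing one sink at a time follows [19, 13]. Lemma A.1 is from [2, 19]. The counterexamples build on the measure-preserving automorphisms of [7], and related counting obstructions appear in [19, 3]. Differential algebra has long been used to study identifiability [12], and linearizing at a generic point by a field derivation is a standard algebraic device.

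## 6 Discussion

**Limitations.** (i) We assume smoothness, and we prove that $\Delta$ exists without computing it. (ii) We do not classify solutions that are not labelled. (iii) Irregular designs remain open, although all obstructions stay valid for them, except possibly starved sets at cut stages. (iv) Necessity is relative to Definition 3.2. Assumptions of another kind, such as parametric forms or completeness of a conditional kernel, might rescue some obstructed designs.

**The value of a known graph.** Knowing the graph does not bring the number of interventional datasets below $d-1$. It does show the experimenter which variables must be reachable and which must be severed from their parents. Both sets can be very small.

## References

[1] E. Acartürk, P. Kulkarni, P. Datta, K. Shanmugam, B. Varıcı, A. Tajer. Block disentanglement in CRL: bridging identifiability and visual state estimation. arXiv:2610.06809, 2026.

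[2] J. Brehmer, P. de Haan, P. Lippe, T. Cohen. Weakly supervised causal representation learning. NeurIPS, 2022.

[3] S. Buchholz, G. Rajendran, E. Rosenfeld, B. Aragam, B. Schölkopf, P. Ravikumar. Learning linear causal representations from interventions under general nonlinear mixing. NeurIPS, 2023.

[4] H. Cao, Z. Hao, Z. You, L. Guo, T. Li. Logarithmic interventions suffice for nonlinear causal representation learning. arXiv:2612.07642, 2026.

[5] F. Dadgostari, N. Nazemi. Equilibrium causal games: separation, identification, and the identifiability of cyclic latent states. arXiv:2607.19531, 2026.

[6] J. Edmonds. Matroid intersection. Annals of Discrete Mathematics 4, 1979.

[7] A. Hyvärinen, P. Pajunen. Nonlinear independent component analysis: existence and uniqueness results. Neural Networks 12, 1999.

[8] A. Hyvärinen, H. Sasaki, R. Turner. Nonlinear ICA using auxiliary variables and generalized contrastive learning. AISTATS, 2019.

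[9] J. Jin, V. Syrgkanis. Learning causal representations from general environments: identifiability and intrinsic ambiguity. arXiv:2311.12267, 2023.

[10] I. Lee, T. Jin, B. Aragam. Beyond identifiability: learning causal representations with few environments and finite samples. arXiv:2603.25796, 2026.

[11] A. Li, Y. Pan, E. Bareinboim. Disentangled representation learning in non-Markovian causal systems. NeurIPS, 2024.

[12] L. Ljung, T. Glad. On global identifiability for arbitrary model parametrizations. Automatica 30, 1994.

[13] I. Ng, S. Xie, X. Dong, P. Spirtes, K. Zhang. Causal representation learning from general environments under nonparametric mixing. AISTATS, 2025.

[14] R. Rado. A theorem on independence relations. Quarterly Journal of Mathematics 13, 1942.

[15] B. Schölkopf et al. Toward causal representation learning. Proceedings of the IEEE 109, 2021.

[16] I. Shpitser, J. Pearl. Identification of joint interventional distributions in recursive semi-Markovian causal models. AAAI, 2006.

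[17] B. Varıcı, E. Acartürk, K. Shanmugam, A. Kumar, A. Tajer. Score-based causal representation learning: linear and general transformations. JMLR 26, 2025. See also arXiv:2301.08230.

[18] J. von Kügelgen et al. Nonparametric identifiability of causal representations from unknown interventions. NeurIPS, 2023.

[19] L. Wendong, A. Kekić, J. von Kügelgen, S. Buchholz, M. Besserve, L. Gresele, B. Schölkopf. Causal component analysis. NeurIPS, 2023.

[20] K. Zhang, S. Xie, I. Ng, Y. Zheng. Causal representation learning from multiple distributions: a general setting. ICML, 2024.

---

# Appendix

**Overview.** App. A.1 contains the lemmata. Apps. A.2–A.4 prove the three parts of Theorem 4.3, and App. A.5 proves the corollaries.

## A Proofs

### A.1 Lemmata

**Closed sets.** Fix a solution $y=\varphi(z)$. Put $N_T=\operatorname{span}\{dz_i:i\in T\}$ and $N'_T=\operatorname{span}\{dy_i:i\in T\}$. Call $T$ *closed* if $\varphi_T$ depends only on $z_T$, or equivalently if $N_T=N_T'$ everywhere. Then $\varphi^{-1}$ has the same property, so $\varphi_T$ is a diffeomorphism of $\mathbb R^T$.

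Unions and intersections of closed sets are closed, so every set has a closure. Write $D(i)$ for the closure of $\{i\}$. Then
$$i\in D(i),\qquad l\in D(i)\Rightarrow D(l)\subseteq D(i).\tag{2}$$
The entry $\partial z_i/\partial y_l$ of $(D\varphi)^{-1}$ depends only on $z_{D(i)}$, and vanishes unless $l\in D(i)$.

If $[c]$ is closed, marginalization shows that $\varphi_{[c]}$ satisfies (1) for the mechanisms of the nodes in $[c]$. At stage $c$ and cut stage $c$, the symbols $L$ and $\varphi$ refer to this restriction.

**Two facts about stages.** First, there is a regime $e$ at which every vector of $V$ vanishes. At a cut stage, take a perfect regime targeting $c$. Hence $\mathbf 1\notin V$, and the mechanisms of $[c]$ used in regime $e$ are active.

Second, Rado's theorem [14] says that subspaces $V_i$, $i\in B$, have linearly independent representatives if and only if $\dim\sum_{i\in B'}V_i\geq|B'|$ for all $B'\subseteq B$. Call $B$ *covered* if $n(B')\ge|B'|$ for all $B'\subseteq B$. For a covered set, the vectors $\partial_iL=\sum_m\chi_m\partial_i\ell_m$, $i\in B$, are therefore independent modulo $V+\mathbb R\mathbf 1$ wherever a certain minor is nonzero. This minor is a nonzero polynomial in the $\partial_i\ell_m$.

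**Lemma A.1** ([2, 19]). *Suppose $[c]$ and $[c]\setminus\{i\}$ are closed. Suppose that in some regime, $i$ is independent of the rest of $[c]$ in both models. Then $\{i\}$ is closed.*

*Proof.* Divide the change of variables formula on $[c]$ by the one on $[c]\setminus\{i\}$. This gives $p(z_i)=q(\varphi_i)|\partial_i\varphi_i|$ for the two marginals of $i$. The sign of $\partial_i\varphi_i$ is constant, and there is only one monotone map of that sign from $p$ to $q$. ∎

We pass to Taylor series at a point and drop their constant terms. Over a field $\Bbbk$ of characteristic zero, call the series $\ell_m$ *generic* if their coefficients are algebraically independent over $\mathbb Q$. Let $\mathbb F$ be the fraction field of $\Bbbk[[z]]$.

**Lemma A.2.** *Consider a set of polynomial equations and finitely many inequations over $\mathbb Q$, in the coefficients $t$ of the $\ell_m$ and in further unknowns. Suppose it has no solution with generic $t$ in any field of characteristic zero. Then some nonzero $\Delta\in\mathbb Q[t]$ vanishes at every real solution.*

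*Proof.* Let $A$ be the $\mathbb Q[t]$-algebra generated by the unknowns and the inverses of the inequations, modulo the equations. If $\mathbb Q[t]\to A$ were injective, the localization $A\otimes_{\mathbb Q[t]}\mathbb Q(t)$ would be nonzero. Its quotient by a maximal ideal would be a field containing a generic solution. So the kernel contains some $\Delta\neq0$. ∎

**Lemma A.3.** *Let $F\neq\emptyset$, and let $P\neq0$ be a linear differential operator in the $\partial_i$, $i\in F$. Let $A_1,\dots,A_s$ be linear differential operators. All coefficients lie in $\mathbb F$. Let each $W_t$ be a coordinate vector field of some formal coordinate system, with $W_tz_i\ne0$ for some $i\in F$. Then some polynomial $g(z_F)$ with $g(0)=0$ has no representation*
$$Pg=\sum_tA_th_t,\qquad W_th_t=0.$$

*Proof.* Write $A_1=\sum_\alpha a_\alpha\partial^\alpha$ in the coordinate system of $W_1$. Some nonzero $Q_1=\sum_{\nu\leq M}b_\nu W_1^\nu$, with $b_\nu\in\mathbb F$, kills all the $a_\alpha$, because for large $M$ there are more unknowns than linear conditions. Since $W_1$ kills each $\partial^\alpha h_1$, we get $Q_1A_1h_1=\sum_\alpha(Q_1a_\alpha)\partial^\alpha h_1=0$.

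Repeat this with $Q_1A_2$ and $W_2$, and so on. The product $Q=Q_s\cdots Q_1$ kills every possible right-hand side.

The principal symbols of $P$ and of each $Q_t$ are nonzero polynomials on $N_F$, and so is their product. Hence $QP$ acts on functions of $z_F$ as a nonzero operator. So does $g\mapsto QP(z_ig)$, for $i\in F$. A nonzero operator $\sum c_\alpha\partial^\alpha$ does not kill $z^\alpha$ when $\alpha$ is minimal with $c_\alpha\neq0$. ∎

**Lemma A.4.** *Fix a stage of either kind, sets $D(i)$ satisfying (2), and an active mechanism $m$ with scope $F$. Suppose $B=\{i:F\subseteq D(i)\}$ is covered. There is a polynomial $\Delta\ne0$ with the following property. If $\varphi$ is a solution and each $\varphi_i$ depends only on $z_{D(i)}$, then at every point where $\Delta\neq0$, we have $N_F\subseteq N'_{F_n}$ for some active $n$.*

*Proof.* Failure at a point means that for every active $n$, some entry $\partial z_i/\partial y_l$ with $i\in F$ and $l\notin F_n$ is nonzero there. There are finitely many ways to choose these entries. Equation (1), without constant terms, is a system of polynomial equations in the Taylor coefficients and $1/\det D\varphi(0)$. By Lemma A.2, it suffices to refute each choice for generic formal series.

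*Linearization.* Let $g(z_F)$ be a polynomial over $\Bbbk$ with $g(0)=0$. In characteristic zero, a derivation of $\Bbbk$ can be prescribed freely on an algebraically independent set. So there is a derivation $\delta$, acting on series coefficientwise, with $\delta\ell_m=g$ and $\delta\ell_n=0$ for $n\neq m$.

Put $v=(D\varphi)^{-1}\delta\varphi$. Its component $v_i$ depends only on $z_{D(i)}$. The chain rule and Jacobi's formula give
$$\delta(a\circ\varphi)=(\delta a)\circ\varphi+v\cdot\nabla(a\circ\varphi),\qquad \frac{\delta\det D\varphi}{\det D\varphi}=\operatorname{div}v+v\cdot\nabla\log\det D\varphi.$$
Applying $\delta$ to (1), we obtain, modulo $V$,
$$\chi_mg=\sum_iv_i\,\partial_iL+\mathbf 1(\operatorname{div}v+\text{const})+\sum_{n\text{ active}}\chi_n\,(\delta\ell'_n)\circ\varphi.\tag{3}$$

Three kinds of terms in (3) are killed by fixed vector fields of the type required in Lemma A.3:

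- $(\delta\ell_n')\circ\varphi$, by the chosen $\partial/\partial y_l$;
- $v_i$ with $i\notin B$, by $\partial_l$ with $l\in F\setminus D(i)$;
- the constant, by any $\partial_l$ with $l\in F$.

Write $\equiv$ for equality up to fixed differential operators applied to these terms. It suffices to derive $Pg\equiv0$ for a fixed $P$ that is nonzero on functions of $z_F$.

*Elimination.* Let $\mathbb F_1$ be the field generated over $\mathbb Q$ by the series $\partial_i\ell_n$. The vectors $\mathbf 1$ and $\partial_iL$, $i\in B$, are independent modulo $V$. If $\chi_m$ is outside their span, a suitable linear functional turns (3) into $g\equiv0$, and we are done.

Otherwise, modulo $V$,
$$\chi_m=\sum_{l\in B}w_l\,\partial_lL+\lambda\mathbf 1,\qquad w_l,\lambda\in\mathbb F_1.\tag{4}$$
Then (3) gives $v_i\equiv w_ig$ for $i\in B$, and $\sum_{i\in B}\partial_iv_i\equiv\lambda g$. Hence
$$Pg:=\sum_{i\in B}\partial_i(w_ig)-\lambda g\equiv0.$$
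It remains to show that $P1=\operatorname{div}w-\lambda$ is nonzero. If $w=0$, then $\lambda\neq0$, because $m$ is active.

Suppose $w\neq0$. Choose functionals $\omega_i$ over $\mathbb F_1$ that kill $V$ and $\mathbf 1$ and are dual to the $\partial_lL$, $l\in B$. Differentiating (4) gives
$$\operatorname{div}w=-\sum_{i,l\in B}w_l\,\omega_i(\partial_i\partial_lL).$$
This is a linear form in the second derivatives of the $\ell_n$, which are algebraically independent over $\mathbb F_1$. The coefficient of $\partial_i^2\ell_n$ is $-w_i\omega_i(\chi_n)$. Take $i$ with $w_i\neq0$. Since $\omega_i(\partial_iL)=1$, we have $\omega_i(\chi_n)\ne0$ for some $n$ with $i\in F_n$. Thus $\operatorname{div}w\notin\mathbb F_1$, and so $\operatorname{div}w\ne\lambda$. ∎

**Lemma A.5.** *Let $c$ have no perfect mechanism and no leak, and let $U$ be a set of its private parents. Let the sets $D(i)$ satisfy (2), with $D(i)\subseteq F(j)$ whenever $j>c$ and $i\in F(j)$. There is a polynomial $\Delta\neq0$ with the following property. If smooth functions $X_i(z_{D(i)})$ satisfy $\sum_{i\in U}X_i\partial_ir=0$ for all probes $r$ of nodes in $[c-1]$, then they vanish wherever $\Delta\ne0$.*

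*Proof.* By Lemma A.2, it suffices to refute a generic formal solution with $B=\{i:X_i\neq0\}$ nonempty. The coefficients of the probes are algebraically independent. So a square matrix $(\partial_ir)$ is invertible whenever its probes can be matched to nodes in their scopes.

Consider the probes whose scopes $F_r$ meet $B$. Join $r$ to $i\in B$ if $i\in F_r\subseteq D(i)$. Suppose first that all these probes can be matched in this bipartite graph. As there is no leak, the matching uses all of $B$. The matrix $(\partial_ir)$ is then invertible, so $X=0$, a contradiction.

Otherwise, by Hall's theorem, there is a minimal set $R$ of probes whose neighbourhood $H$ has fewer than $|R|$ elements. Fix $r_0\in R$. By minimality, $R\setminus\{r_0\}$ is matched onto $H$, and the graph on $R\cup H$ is connected.

We claim that $F_{r_0}\not\subseteq D(i)$ for every $i\in B\setminus H$ lying in the scope of a probe of $R$. If $H=\emptyset$, then $R=\{r_0\}$ and the claim holds by the definition of $H$. Otherwise, note that two neighbours of one probe have the same set $D(\cdot)$, by (2). By connectedness, all nodes of $H$ share one set $D_0$, which contains every scope in $R$. If $F_{r_0}\subseteq D(i)$, then $D(i)$ meets $H$ and so contains $D_0$. This puts $i$ in $H$, proving the claim.

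For a polynomial $g(z_{F_{r_0}})$ with $g(0)=0$, take a derivation with $\delta r_0=g$ and $\delta r=0$ for the other probes. Apply it to the equations indexed by $R$. Use those indexed by $R\setminus\{r_0\}$ to eliminate $\delta X_i$ for $i\in H$. What remains is
$$X\cdot\nabla g=\sum_ia_i\,\delta X_i,$$
where the $a_i\in\mathbb F$ are fixed and $i$ ranges over the nodes in the claim. Each such $\delta X_i$ is killed by some $\partial_l$ with $l\in F_{r_0}$. The operator on the left is nonzero, since $F_{r_0}$ meets $B$. This contradicts Lemma A.3. ∎

### A.2 Proof of Theorem 4.3(i)

Let $\Delta$ be the product of the following, over their finitely many instances: the polynomials of Lemmas A.4 and A.5, the minors for covered sets, and the derivatives $\partial_ir_m$ with $i\in F_m$. Assume $\Delta\ne0$ almost everywhere, and let $\varphi$ be a labelled solution.

We show by downward induction on $c$ that $[c]$ and all $F(j)$ with $j>c$ are closed. This is trivial for $c=d$. Assume it for $c$.

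**Step 1: maximal scopes.** We treat stage $c$ first, and then cut stage $c$ if it exists. At stage $c$, call an inclusion-maximal active scope *bad* if it is not closed. At the cut stage, call it bad if it is not closed and its closure contains $c$. We claim that no scope is bad.

The claim for stage $c$ has a consequence that we use at the cut stage:
$$F(c)\text{ is closed, and every }i\leq c\text{ with }c\in D(i)\text{ is private to }c.\tag{5}$$
Indeed, a family $F(j)\ni i$ with $j\le c$ lies in a closed maximal family. That family contains $c$, so it is $F(c)$. A family $F(j)\ni i$ with $j>c$ is closed, so it contains $c$.

Suppose a bad scope exists. Choose one, $F_0$, whose closure $D$ is inclusion-maximal. Then
$$\text{every maximal scope whose closure contains }D\text{ is bad and has closure }D.\tag{6}$$
For if such a scope were closed, it would contain $F_0$ and hence equal $F_0$. So it is bad, and the maximality of $D$ applies.

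Let $B=\{i\le c:D\subseteq D(i)\}$. By (6), all active scopes meeting $B$ lie in $D$, and $D(i)=D$ for $i\in B$. Later families that meet $B$ are closed, so they contain $D$. Thus $B$ is empty or free, where at the cut stage we also use (5). As no set is starved, $B$ has at most one idle node, and its other nodes form a covered set.

Suppose $i\in B$ is idle. The field $X=\partial/\partial y_i$ has nonzero $z$-components only in $B$. Modulo $V+\mathbb R\mathbf 1$, equation (1) reads $L=L'\circ\varphi$, and $L$ and $L'$ do not involve coordinate $i$. Hence $\sum_{l\in B\setminus\{i\}}X_l\partial_lL=0$ in this quotient. So $X_l=0$ for $l\neq i$, first where $\Delta\neq0$ and then everywhere. Thus $[c]\setminus\{i\}$ is closed. Lemma A.1, applied in regime $e$, shows that $\{i\}$ is closed. Then $F_0=D=\{i\}$ is closed, a contradiction.

So $B$ is covered and has no idle node. Let $\mathcal F$ consist of the bad scopes with closure $D$ that have the largest cardinality. Take $F\in\mathcal F$ and a point where $\Delta\neq0$. Lemma A.4 gives a maximal scope $F'$ with $N_F\subseteq N'_{F'}$. The closure of $F'$ then contains $F$, so by (6), $F'$ is bad with closure $D$. Comparing dimensions gives $F'\in\mathcal F$ and $N_F=N'_{F'}$.

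At each such point there is therefore a permutation $\pi$ of $\mathcal F$ with $N_F=N'_{\pi F}$ for all $F\in\mathcal F$. The sets of points at which the different permutations work are topologically closed and disjoint, and their union is dense. By connectedness, one $\pi$ works everywhere. It has no fixed point, since no bad scope is closed.

Distinct maximal scopes have distinct largest nodes. Let $F\in\mathcal F$ be the one whose largest node $j$ is greatest. Then $j\notin\pi F$, while $dz_j\in N'_{\pi F}$. So $\partial z_j/\partial y_j$ vanishes identically. This contradicts labelling and proves the claim.

**Step 2: removing $c$.** Let $U=\{i<c:c\in D(i)\}$. By (5), it consists of private parents of $c$. We must show that $[c-1]$ is closed. If $c$ is a root, then $U=\emptyset$ and we are done.

Suppose $c$ has a cut stage. The only active scope containing $c$ is $\{c\}$. It is not bad, so $\{c\}$ is closed. Every $i<c$ lies in a maximal active scope without $c$. That scope would be bad if its closure contained $c$. Hence $U=\emptyset$.

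In the remaining case, $c$ is a non-root without perfect mechanisms, so (R1) holds at $c$. The field $X=\partial/\partial y_c$ has nonzero components only in $U\cup\{c\}$. Let $j<c$ have a family meeting $U$, so that $j\in F(c)$, and let regime $k$ target $j$.

By (R1), the other targets of $k$ in $[c]$ lie outside $F(c)$, so their families miss $U\cup\{c\}$. By (1), $L_k-L_0$ is a function of $y_{[c-1]}$, so $X$ kills it. Therefore $X$ kills $\ell_{(j,k)}-\ell_{(j,0)}$, and hence every probe of $j$. Lemma A.5 gives $X_i=0$ for $i\in U$. So $[c-1]$ is closed.

**Conclusion.** All families are closed. So is $\{c\}$ whenever $c$ is a root or has a perfect mechanism. Any other node $c$ is not surrounded, so the families containing it intersect in $\{c\}$. Thus $\varphi\in\mathcal S_{\rm scaling}$. ∎

*Proof of Remark 4.4.* Labelling was used only at the node $j$ at the end of Step 1. In a single-node design, every probe satisfies $r=r'\circ\varphi$.

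If $j$ is targeted, it has a probe $r$ with scope $F$. (For $j=c$ at the cut stage, this is because $c$ is not idle and so has two perfect mechanisms.) Then $dr\in N'_F=N_{\pi^{-1}F}$. Since $\partial_ir\neq0$ almost everywhere for $i\in F$, we get $F=\pi^{-1}F$, which is impossible. If $j$ is an untargeted root, then $F=\{j\}$ and $j$ is an idle node of $B$, which is also impossible. ∎

### A.3 Proof of Theorem 4.3(ii)

Fix a discrepancy assumption $(N,\mathcal N)$.

**Satisfying the assumption.** Call a random function *diffuse* if, at almost every point, its derivatives of order at most $N$ have a joint density. Call a partial list of mechanisms *admissible* if, for almost every $z$, the section of $\mathcal N$ over $z$ and their derivatives is null.

By Fubini's theorem, the empty list is admissible, and appending a diffuse mechanism almost surely preserves admissibility. A complete admissible list satisfies the assumption. It therefore suffices to draw the mechanisms one at a time, each diffuse given the earlier ones.

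Let $\kappa(s)=(1-s^2)/(1+s^2)$. The symbol $\eta$ denotes a fresh random function $Q(\kappa(z_1)^2,\kappa(z_2)^2,\dots)$ of the variables in question. Here $Q$ is a polynomial of degree at most $N$ with independent coefficients uniform on $[-\varepsilon,\varepsilon]$, and $\varepsilon$ is small. The function $\eta$ is even in each variable. It is diffuse, since $\kappa^2$ is a local diffeomorphism off $\{0,\pm1\}$. Together with its derivatives of any fixed order along the fields $\partial_l$ and $z_l\partial_l$, it is uniformly $O(\varepsilon)$.

Any bounded smooth $b(z_{F_m})$ can be *completed* to a mechanism of node $j$, as follows. Take a smooth compactly supported $\theta\geq0$ equal to $1$ on $[-1,1]$. Take a smooth even density $g_0$ that vanishes exactly on $[-1,1]$. Put $h=a\,\theta(z_j)e^b$, with a constant $a>0$ so small that $\int h\,dz_j\le\frac12$, and
$$p_m=h+\Big(1-\int h\,dz_j\Big)g_0(z_j)\,(1+\eta\tanh z_j).$$
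Then $\ell_m=b+\text{const}$ on $|z_j|\le1$, and $\ell_m-\log(\theta+g_0)(z_j)$ is bounded. If $b$ is diffuse and uniformly bounded, then $\ell_m$ is diffuse. Mechanisms not specified below are completions of $\eta$.

**Reduction to $[c]$.** It suffices to construct a labelled solution $\varphi$ on $[c]$ that is not a scaling and for which $F(j)\cap[c]$ is closed for all $j>c$. We then extend $\varphi$ by the identity, and put $\ell_m'=\ell_m\circ\varphi^{-1}$ for the later nodes.

The next lemma restores normalization when the mechanisms of $c$ absorb a change of variables.

**Lemma A.6.** *Let $n$ range over the non-perfect mechanisms of $c$. Suppose all other mechanisms of $[c]$ are chosen, and that their contribution $\Lambda$ to $L$ is even in $z_c$ on $[-1,1]$. Let $\psi$ be a diffeomorphism of $\mathbb R^{F(c)}$ that is the identity for $z_c$ outside a compact subset of $(0,1)$. Suppose*
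$$\Lambda\circ\psi+\mathbf 1\log|\det D\psi|-\Lambda=\sum_n\chi_n\,\omega_n(z_{F(c)})\tag{7}$$
*with bounded $\omega_n$. Let $R$ change the sign of $z_c$. Then the $\ell_n$ can be drawn diffusely so that the map $\varphi$ equal to $\psi$ on $z_c\geq0$, and to $R\psi^{-1}R$ on $z_c\leq0$, is a solution.*

*Proof.* For $x_c\geq0$, define $b_n(x)=\eta(x)$ and $b_n(R\psi x)=\eta(x)-\omega_n(x)$, with the same $\eta$. This function is smooth, bounded and diffuse. It equals $\eta$ near $z_c=0$ and $z_c=\pm1$.

Complete $b_n$ to $\ell_n$. Put $\ell'_n=\ell_n\circ R$ on $|z_c|\le1$, and $\ell'_n=\ell_n$ elsewhere. Then $\ell_n'$ is smooth and normalized. Keep all other mechanisms unchanged.

Equation (1) is trivial on $|z_c|>1$. For $0\le x_c\le1$, by (7) and evenness, it reduces both at $x$ and at $R\psi x$ to $\ell_n(x)=\ell_n(R\psi x)+\omega_n(x)$. This holds by construction. ∎

The map $\varphi$ moves the same coordinates as $\psi$, with the same dependencies.

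**Surrounded nodes.** Let $i$ be a parent of $c$ and of all its children. Every scope containing $c$ contains $i$. So $z_c\mapsto z_c+z_i$ is a labelled solution, with $\ell'_m=\ell_m\circ\varphi^{-1}$.

**Starved sets.** A minimal starved set $C$ is of one of three types:

- (a) a pair of idle nodes;
- (b) a set with $|C|\ge2$ and $n(C)=|C|-1$, all of whose proper subsets are covered;
- (c) a single non-idle node $i$ with $n(\{i\})=0$.

Let $J$ be the set of active mechanisms whose scopes meet $C$. Let $D$ be the union of these scopes, together with $c$ at a cut stage. Every later family that meets $C$ contains $D$. Put $L_J=\sum_{m\in J}\chi_m\ell_m$, and let $\rho$ be $L_J$ modulo $V+\mathbb R\mathbf 1$. Let $\mu=\exp((L_J)_e)$, where $e$ is the regime from App. A.1.

*Types (a) and (b).* We construct a field $v\neq0$, compactly supported in $(0,1)^D$ and with components only in $C$, such that
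$$v\cdot\nabla\rho=0,\qquad\operatorname{div}(\mu v)=0.\tag{8}$$
Index $C$ by $1,2,\dots$. In type (a), $\rho=0$, and we take $v=\mu^{-1}(\partial_2\beta,-\partial_1\beta)$ for a bump function $\beta$.

In type (b), Rado's theorem lets us choose generic scalars $a_{mi}$, for $i\in C\cap F_m$, such that any $|C|-1$ of the vectors $w_i=\sum_ma_{mi}\chi_m$ are independent modulo $V+\mathbb R\mathbf 1$. After rescaling, $\sum_iw_i=0$ in this quotient. Put $x_i=z_i-\frac12$ and
$$t_1=x_1^2,\qquad t_2=-x_2^2,\qquad t_i=x_i\quad(i\geq3).$$
For $m\in J$, take a bounded smooth $b_m$, even in each variable, that equals $\sum_ia_{mi}t_i$ near $x=0$. Let $\ell_m$ be the completion of $b_m+\eta$.

For $\varepsilon=0$, near $x=0$ and up to a constant, $\rho$ is an invertible linear image of $(x_1^2+x_2^2,\ x_3-x_1^2,\dots)$. So the map $\tilde\rho=(\rho,z_{D\setminus C}):\mathbb R^D\to\mathbb R^{|D|-1}$ has a small circle as a regular component of a fibre.

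Fix a point $z^0$ on this circle, and a small neighbourhood $O$ of the circle whose boundary misses the fibre. For small $\varepsilon$, the point $z^0$ is still regular, and $\tilde\rho(z^0)\notin\tilde\rho(\partial O)$. Let $\beta$ be a bump function at $\tilde\rho(z^0)$ whose support misses $\tilde\rho(\partial O)$.

The vector $u$ of signed maximal minors of $D\tilde\rho$ is divergence-free, tangent to the fibres, and nonzero at $z^0$. So the field $v=\beta(\tilde\rho)\mu^{-1}u$ on $O$, extended by zero, satisfies (8).

In both types, (8) says that $v\cdot\nabla L_J+\mathbf 1\operatorname{div}v$ lies in $V+\mathbb R\mathbf 1$ and vanishes at $e$. It therefore lies in $V$. A short-time flow $\psi\neq\mathrm{id}$ of $v$ thus satisfies
$$L_J\circ\psi+\mathbf 1\log\det D\psi-L_J\in V.$$
At an ordinary stage $V=\{0\}$, and $\psi$ is a solution with unchanged mechanisms on $[c]$. At a cut stage, the other terms of $\Lambda$ that involve $C$ have $\chi_m\in V$. Their scopes lie in $F(c)$ by privacy, and they change by bounded amounts under $\psi$. So (7) holds, and Lemma A.6 gives a solution.

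Either solution is the identity outside a compact subset of $\mathbb R^D$, so it is labelled. Since $|D|\geq2$, the only scaling with this property is the identity.

*Type (c) at an ordinary stage.* Every mechanism in $J$ has $\chi_m=\mathbf 1$. For such a mechanism, of node $j$, put $s=z_j-\sum_{l\in\mathrm{pa}(j)}z_l$ and
$$p_m=(2\pi)^{-1/2}e^{-s^2/2}\big(1+\eta(s,z_{\mathrm{pa}(j)})\tanh s\big).$$
In all regimes, $z_i$ has the same smooth conditional distribution function $H(z_D)$ given the rest of $[c]$. Let $\varphi$ change only $z_i$, according to $H(\varphi(z))=1-H(z)$. It preserves every regime and is labelled.

The fixed point of $z_i\mapsto\varphi_i(z)$ is the conditional median. For $\varepsilon=0$, this median is linear. It has a nonzero coefficient on the last child of $i$ in $[c]$, or on a parent if there is no such child. For small $\varepsilon$ it remains non-constant, so $\varphi$ is not a scaling.

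*Type (c) at a cut stage.* This is the only use of regularity in part (ii). Here $i\ne c$, since $i$ is not idle. Consider any $j<c$ with $i\in F(j)$. By privacy, $j\in F(c)$. The vector $\chi_{(j,0)}$ lies in $V+\mathbb R\mathbf 1$, so it is constant on the regimes that do not target $c$. Hence every regime that targets $j$ also targets $c$.

Under (R1), no such $j$ is ever targeted. Then $\{i\}$ is of type (c) at the ordinary stage $c-1$, which we have treated.

Under (R2), each such non-root $j$ shares a perfect regime with $c$. The vectors of its non-perfect mechanisms lie in $V+\mathbb R\mathbf 1$ and vanish at that regime, so they lie in $V$. Then $i$ is idle, a contradiction.

**Leaks.** Let $i_0\in B$ be unassigned. For each $j<c$, take the reference mechanism
$$p_{\rm ref}=\frac{1+\kappa(z_j)\eta}{\pi(1+z_j^2)}.$$
It is normalized, because $z_j\mapsto1/z_j$ preserves the Cauchy law and $\eta$, and reverses the sign of $\kappa$. For each other mechanism $m$ of $j$, take
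$$p_m=p_{\rm ref}\,\big(1+\tfrac12\tanh u_m\big),\qquad u_m=e^{\eta_m}\prod_{l\in F_m}z_l^{a_{ml}}.$$
Here $a_{m,i(m)}=2d+1$ for assigned probes, and all other exponents are $1$. These mechanisms are diffuse. They are normalized, because $u_m$ is odd in $z_j$ and $p_{\rm ref}$ is even.

Define $v=\sum_{i\in B}w_iz_i\partial_i$ as follows. Let $w_{i_0}=\beta(z_c)$ be a bump function supported in $(0,1)$, and put $w_l=0$ at all other unassigned nodes. Determine the $w_{i(m)}$ from
$$\sum_{l\in F_m}(a_{ml}+z_l\partial_l\eta_m)\,w_l=0\qquad\text{for all assigned }m.$$
This system is uniformly diagonally dominant. So $w$ is smooth, and $w$ and the $z_l\partial_lw$ are bounded.

Put $M(i)=F(c)\cap\bigcap\{F(j):j>c,\ i\in F(j)\}$. For $i\in B$ we have $c\in M(i)$. Also $F_m\subseteq M(i(m))$, and $l\in M(i)$ implies $M(l)\subseteq M(i)$. Solving the system by Jacobi iteration therefore shows that $w_i$ depends only on $z_{M(i)}$.

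The time-one flow $\psi$ of $v$ exists, and every $F(j)\cap[c]$ with $j>c$ is closed for it. It preserves each $u_m$, and hence each probe. It multiplies coordinates by factors bounded above and below, and $\log\det D\psi$ is bounded.

Now $\Lambda=\mathbf 1\sum_{j<c}\ell_{\mathrm{ref}(j)}+\sum_m\chi_mr_m$. So the left side of (7) is $\mathbf 1$ times a function of $z_{F(c)}$, which is bounded thanks to the Cauchy tails. Since $c$ has no perfect mechanism, $\mathbf 1=\sum_n\chi_n$, and Lemma A.6 applies.

The resulting solution is the identity on $|z_c|>1$, so it is labelled. On $z_c>0$ it multiplies $z_{i_0}$ by $e^{\beta(z_c)}$, so it is not a scaling. ∎

### A.4 Proof of Theorem 4.3(iii)

Surrounded nodes are checked directly.

For starved sets, consider each of the at most $2d$ stages. Group the nodes $i$ for which $\{i\}$ is free according to the later families that contain them. Each group is free, and every free set lies in one group. So there is no starved set exactly when each group has at most one idle node and its other nodes form a covered set. By Rado's theorem, the last condition is a linear matroid intersection problem, which is solvable in polynomial time [6].

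For a leak at $c$, start with $B$ equal to the set of all private parents. Join each probe of $[c-1]$ whose scope meets $B$ to the nodes of $B$ to which it may be assigned. While these probes cannot all be matched, find a minimal set $R$ of them that violates Hall's condition, and delete all their scopes from $B$. Each round shrinks $B$ and takes polynomial time.

No deletion removes a node of a leak $B^*\subseteq B$. To see this, let $R^*$ consist of the probes of $R$ whose scopes meet $B^*$. It is matched into $B^*$, so $R^*\ne R$. If $R^*$ were nonempty, then by minimality $R\setminus R^*$ would be matched too, to nodes outside $B^*$. This would match all of $R$.

At the end, if $B$ has more nodes than probes meeting it, then $B$ is a leak. Otherwise the matching uses all of $B$. Every $B^*\subseteq B$ is then met by at least $|B^*|$ probes, so there is no leak. ∎

### A.5 Proofs of the corollaries

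In a single-node design, the vectors of the $K$ non-reference mechanisms form a basis modulo $\mathbf 1$. This gives the probe count for $n(B)$ stated in §4.1.

*Corollary 4.5.* Each node of a set $B$ has its own regime, which contributes a dimension to $n(B)$. The only possible exception is $c$ at its cut stage, and then $c$ is idle. So no set is starved. Each node also has its own probe, so there is no leak. Apply Theorem 4.3 and Remark 4.4.

*Corollary 4.6.* At stage $d$, the set $[d]$ is free and $n([d])\le K$. Only isolated nodes can be idle. So $K<d$ gives a starved set at an ordinary stage, for which App. A.3 needs no regularity.

For the example, take the path $1\to\dots\to d-2$. Add a node $a=d-1$ whose parents are the odd path nodes, and a node $b=d$ whose parents are the even ones. Give each $j\in\{a,b\}$ one perfect and $|\mathrm{pa}(j)|$ imperfect interventions, so that $K=d$.

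No path node is surrounded, and no node has a private parent. Hence there is no leak, and at a cut stage the only free set is an idle singleton. At stage $1$, the only node is idle. At stages $2,\dots,d-2$, no set is free, since every path edge contains both parities. At stage $d-1$, free sets lie in $F(a)$. Finally, $F(a)$ and $F(b)$ partition the nodes, and each carries as many probes as it has nodes. So no set is starved.

*Corollary 4.7.* Every node has a perfect mechanism, so the design is regular and only starvation is possible. Each block $\tau$ that meets $B$ contributes $|\tau|+1$ dimensions to $n(B)$. The exception is the block of $c$ at its cut stage, which contributes $|\tau|$. Hence $n(B)\geq|B|$.

*Corollary 4.8.* There are no cut stages, surrounded nodes or leaks, and every nonempty set is free. The idle nodes are the untargeted ones, and $n(B)$ is the number of regimes whose targets meet $B$. Apply Hall's theorem. ∎
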